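# Chaotic Projection Methods: Convergence for Countably Many Pointwise Constraints and Finitely Many Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes proved that his extrapolated method of parallel projections converges strongly under chaotic control for certain finite families of convex sets, and for certain countable families with a strongly regular point. We consider consistent families in $L^2(\mu)$ made of countably many order intervals, finitely many polyhedra, and countably many sets with a feasible strongly regular point. Projections may be approximate, provided that order intervals are approximated by order intervals. Every chaotic orbit is shown to converge weakly and locally in measure to a feasible point, and hence in $L^q$ for $1\le q<2$ if $\mu$ is finite. Convergence is strong if the normals of the polyhedra are pairwise collinear or disjointly supported, and under two other conditions, of polyhedrality and domination type. Together with a result for families containing a boundedly compact set, this covers all eight cases of Combettes' theorem. For the coordinate hyperplanes of $\ell^2$, strong convergence survives the addition of one further hyperplane through the origin, but in general not of two.

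**Key Words.** Chaotic control, Convergence in measure, Convex feasibility problem, Extrapolated projections, Order intervals, Polyhedra, Random products.

**AMS Classification.** 90C25, 65J05, 47H09, 46B42.

## 1. Introduction

Let $(S_i)_{i\in I}$ be a countable family of closed convex subsets of a real Hilbert space $\Xi$, with intersection $S\neq\emptyset$. Projection methods seek a point of $S$ by visiting a few sets at a time. The control is called *chaotic* when the only requirement on the order is that each set be visited infinitely often.

For finitely many subspaces, chaotic products of projections converge weakly [1]. Strong convergence can fail for three subspaces [18], and for a hyperplane and a cone [16]. Dye and Reich [12] obtained weak convergence for three convex sets and for finite families with a weak internal point; related conditions appear in [6]. Bauschke [3] proved strong convergence for finite families all of whose subfamilies are boundedly regular. Summability of the steps was added in [14] for innately regular subspaces and in [5] for polyhedral cones. For infinite families convergence can fail even in the plane [10, Example 4.1], so one must restrict either the sets or, as in [13], the order.

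The main result of Combettes on chaotic control [10, Theorem 5.3] gives strong convergence of a very general algorithm in eight cases, which form three groups:

- countable families whose intersection has an interior point, or which have a strongly regular point, or which are $f$-uniformly convex, with exact projections in the last two cases;
- finite families which contain a boundedly compact set or lie in a euclidean space;
- finite families of finite-codimensional affine subspaces, of half-spaces, or of polyhedra, with exact projections in the last case.

These cases leave out a basic problem, that of finding a function subject to pointwise bounds and finitely many linear measurements. For instance, the positive cone of $L^2(0,1)$ has empty interior and is neither polyhedral nor boundedly compact. It does not even form a boundedly regular pair with the hyperplane $\int x=0$, as the functions $\sqrt n\,1_{]0,1/n[}$ show. Our aim is to extend Combettes' theorem to such constraints, infinitely many of them being allowed. The setting is given by three definitions. We write $P_i$ for the projection onto $S_i$.

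**Definition 1.1** [10]. Fix $a_0\in\Xi$, an integer $C\ge1$, $\delta\in\,]0,1/C[$, and $\varepsilon,\eta\in\,]0,1]$. An orbit of the *extrapolated method of parallel projections* (EMOPP) is a sequence

$$a_{n+1}=a_n+\lambda_n\sum_{i\in I_n}w_{i,n}q_{i,n},\qquad q_{i,n}=P_{i,n}(a_n)-a_n, \tag{1.1}$$

subject to the following rules.

(a) $I_n\subset I$ and $1\le\operatorname{card}I_n\le C$.

(b) $P_{i,n}$ is the projection onto a closed convex set $S_{i,n}\supset S_i$, and $\|q_{i,n}\|\ge\eta\,d(a_n,S_i)$.

(c) The weights are nonnegative and sum to $1$, and $w_{i,n}\ge\delta$ if $a_n\notin S_i$.

(d) $\varepsilon\le\lambda_n\le(2-\varepsilon)L_n$, where $L_n=\sum_i w_{i,n}\|q_{i,n}\|^2/\|\sum_i w_{i,n}q_{i,n}\|^2$ if $a_n\notin\bigcap_{i\in I_n}S_i$, and $L_n=1$ otherwise.

The control is *chaotic* if every $i\in I$ belongs to infinitely many $I_n$.

**Definition 1.2.** A point $c_0\in S$ is a *strongly regular point* of a subfamily $(S_i)_{i\in I'}$ if for every $\rho>0$ there is $r>0$ such that, for all $i\in I'$ and $a\in\Xi$,

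$$\|P_i(a)-c_0\|\ge\rho\quad\Rightarrow\quad\langle a-P_i(a)\mid P_i(a)-c_0\rangle\ge r\|a-P_i(a)\|. \tag{1.2}$$

This restates Ottavy's notion [19], [10, Definition 5.4]: hyperplanes supporting the sets far from $c_0$ stay away from $c_0$. It holds if $c_0$ is interior to $\bigcap_{i\in I'}S_i$. It also holds, with $r=2f(\rho)$, if the sets are $f$-uniformly convex with a common modulus $f$ [10, Definition 5.2].

Now let $\Xi=L^2(\Omega,\mu)$, where $\mu$ is an arbitrary measure. Every real Hilbert space is of this form. An *order interval* is a set $\{x\in\Xi\mid \ell\le x\le h\text{ a.e.}\}$, where $\ell,h\colon\Omega\to[-\infty,+\infty]$ are measurable. A *polyhedron* is a finite intersection of closed half-spaces.

**Definition 1.3.** The family $(S_i)_{i\in I}$ is *mixed* if $I$ is partitioned into three possibly empty sets $I^{\rm r}$, $I^{\rm o}$, $I^{\rm p}$ such that:

(a) $S$ contains a strongly regular point of $(S_i)_{i\in I^{\rm r}}$;

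(b) $S_i$ is an order interval for each $i\in I^{\rm o}$;

(c) $I^{\rm p}$ is finite and $S_i$ is a polyhedron for each $i\in I^{\rm p}$.

For a mixed family we always require that the supersets $S_{i,n}$ with $i\in I^{\rm o}$ be order intervals. This is the case with exact projections. The other supersets are unrestricted.

The results extend [10, Theorem 5.3] in the following ways.

(a) For every mixed family, chaotic orbits converge weakly and locally in measure to a feasible point (Theorem 4.1). No constraint qualification is needed, and the finite number of polyhedra is arbitrary.

(b) Convergence is strong under any of three further conditions (Theorem 5.1). These admit infinite families with no strongly regular point, and finite families which are not boundedly regular.

(c) The first group of cases above may be combined with either of the others, and its exactness assumptions are removed, as is that of the third group (Corollary 5.1 and Theorem 5.2).

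(d) For a consistent family of hyperplanes whose normals are pairwise orthogonal with $m$ exceptions, weak convergence holds for every finite $m$. Strong convergence is guaranteed exactly when $m\le1$ (Corollary 5.2 and Example 5.1).

Section 2 splits each step of EMOPP into three parts, and Section 3 derives pointwise estimates from this splitting. Sections 4 and 5 treat weak and strong convergence.

## 2. General Propositions

**Notations.** We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Relations between functions hold almost everywhere. Throughout, $(a_n)_{n\ge0}$ is an orbit of EMOPP and

$$u_{i,n}=\lambda_nw_{i,n}q_{i,n},\qquad \Delta_n=a_{n+1}-a_n=\sum_{i\in I_n}u_{i,n}.$$

The characterization of projections gives

$$(\forall z\in S_i)\qquad\langle z-a_n\mid q_{i,n}\rangle\ge\|q_{i,n}\|^2. \tag{2.1}$$

The following facts are taken from the source paper.

**Proposition 2.1** [10, Propositions 2.2–2.4]. *For every $c\in S$, the sequence $(\|a_n-c\|)_{n\ge0}$ is nonincreasing, and*

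$$\sum_n\|\Delta_n\|^2<+\infty,\qquad \max_{i\in I_n}d(a_n,S_i)\to0,\qquad \sum_n\sum_{i\in I_n}\langle c-a_n\mid u_{i,n}\rangle<+\infty. \tag{2.2}$$

By (2.1), every term of the last sum is nonnegative. By the middle assertion and the weak lower semicontinuity of $d(\cdot,S_i)$, a weak limit of the orbit belongs to every set selected infinitely often.

**Proposition 2.2.** *Let $c_0\in S$ be a strongly regular point of $(S_i)_{i\in I^{\rm r}}$. Then either $a_n\to c_0$ strongly, or $\sum_n\sum_{i\in I_n\cap I^{\rm r}}\|u_{i,n}\|<+\infty$.*

*Proof.* Suppose that $\|a_n-c_0\|$ decreases to $2\rho>0$, and take $r$ as in (1.2). Let $i\in I_n\cap I^{\rm r}$ satisfy $u_{i,n}\ne0$, and put

$$t=-q_{i,n}/\|q_{i,n}\|,\qquad p=P_i(a_n+t),\qquad t'=a_n+t-p,\qquad \theta=\|a_n-p\|.$$

By (2.1), $\langle t\mid a_n-p\rangle\ge0$. Hence

$$1+\theta^2\le\|t'\|^2=d(a_n+t,S_i)^2\le(1+d(a_n,S_i))^2 .$$

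By (2.2), $\theta$ tends to zero as $n\to\infty$, uniformly in $i\in I_n\cap I^{\rm r}$. For large $n$ we thus have $\|p-c_0\|\ge\rho$, and (1.2) gives $\langle t'\mid p-c_0\rangle\ge r\|t'\|\ge r$. Since $\|t'-t\|=\theta$, for large $n$ we get

$$\langle t\mid a_n-c_0\rangle\ge\langle t\mid p-c_0\rangle\ge r-\theta(\theta+\|a_0-c_0\|)\ge r/2 .$$

This means that $\|u_{i,n}\|\le(2/r)\langle c_0-a_n\mid u_{i,n}\rangle$, and (2.2) applies. $\square$

**Remark 2.1.** For exact projections, this summability argument is due to Ottavy [19]; see also the proof of [10, Theorem 5.3(ii)]. The passage from $t$ to the true normal $t'$ is in the spirit of Brøndsted and Rockafellar [8].

From now until the end of Section 5.1, the family is mixed. For $i\in I^{\rm p}$ write

$$S_i=\{x\mid(\forall j\in J_i)\ \langle g_j\mid x\rangle\le\gamma_j\},\qquad\|g_j\|=1,$$

with disjoint finite index sets $J_i$. Put $J=\bigcup_{i\in I^{\rm p}}J_i$ and $V=\operatorname{span}\{g_j\mid j\in J\}$. Let $Q$ be the orthogonal projection onto $V$.

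**Proposition 2.3.** *Suppose that the orbit does not converge strongly. Fix any $c\in S$ and put $y_n=a_n-c$. Then*

$$\Delta_n=\kappa_n+v_n+e_n,\qquad v_n=\sum_{j\in J}\theta_{j,n}g_j, \tag{2.3}$$

*where $\kappa_n$, $v_n$, $e_n$ are the sums of the $u_{i,n}$ over $I_n\cap I^{\rm o}$, $I_n\cap I^{\rm p}$, $I_n\cap I^{\rm r}$ respectively, and*

$$\sum_n\int|\kappa_ny_n|\,d\mu<+\infty,\qquad\sum_n\sum_{j\in J}|\theta_{j,n}|\,|\langle g_j\mid y_n\rangle|<+\infty,\qquad\sum_n\|e_n\|<+\infty. \tag{2.4}$$

*Proof.* The third assertion follows from Proposition 2.2.

For $i\in I^{\rm o}$, the function $P_{i,n}(a_n)$ is a pointwise truncation of $a_n$ to intervals containing the values of $c$. Hence $u_{i,n}y_n\le0$ pointwise, and the first assertion follows from (2.2).

Now let $i\in I_n\cap I^{\rm p}$ and $q=q_{i,n}\ne0$. By (2.1), the linear form $\langle-q\mid\cdot\rangle$ is bounded on $S_i$ from above by $\langle-q\mid a_n+q\rangle$. Linear programming duality and Carathéodory's theorem give coefficients $m_j\ge0$, $j\in J_i$, carried by linearly independent vectors $g_j$, such that

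$$-q=\sum_jm_jg_j,\qquad\sum_jm_j\gamma_j\le\langle-q\mid a_n+q\rangle .$$

By linear independence, $\sum_jm_j\le M\|q\|$, where $M$ depends only on the finite family $(g_j)$.

Put $d_j=\langle g_j\mid a_n\rangle-\gamma_j$. Then $\sum_jm_jd_j\ge\|q\|^2\ge0$ and $d_j\le d(a_n,S_i)\le\|q\|/\eta$. Also $\langle g_j\mid y_n\rangle\ge d_j$, since $c\in S_i$. Therefore

$$\sum_jm_j\langle g_j\mid y_n\rangle^-\le\sum_jm_jd_j^-\le\sum_jm_jd_j^+\le M\|q\|^2/\eta .$$

Using (2.1) once more, we obtain

$$\sum_jm_j|\langle g_j\mid y_n\rangle|\le\langle-q\mid y_n\rangle+2M\|q\|^2/\eta\le(1+2M/\eta)\langle c-a_n\mid q\rangle .$$

Set $\theta_{j,n}=-\lambda_nw_{i,n}m_j$ for these indices and $\theta_{j,n}=0$ otherwise. The second assertion then follows from (2.2). $\square$

## 3. Pointwise Estimates

A strongly convergent orbit satisfies all the conclusions of our convergence theorems. In the proofs we may therefore assume (2.3) and (2.4), for a point $c\in S$ of our choice.

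Let $f_1,\dots,f_N$ be an orthonormal basis of $V$, and define $F\colon\Omega\to V$ by $F(\omega)=\sum_lf_l(\omega)f_l$. Then

$$v(\omega)=\langle v\mid F(\omega)\rangle\quad(v\in V),\qquad Qx=\int xF\,d\mu\quad(x\in\Xi).$$

Put $\psi(\omega)=\|F(\omega)\|$, $\Omega_0=\{\psi=0\}$, and $\Omega_1=\{\psi>0\}$. Note that $\int\psi^2d\mu=N$. Finally, set $s_n=\sum_{m<n}v_m$ and

$$G_k=\Big(\sum_{n\ge k}|\kappa_ny_n|\Big)^{1/2}+\Big(\sum_{n\ge k}|\Delta_n|^2\Big)^{1/2}+\sum_{n\ge k}|e_n| .$$

By (2.2) and (2.4), $G_k\in\Xi$ and $\|G_k\|\to0$.

The next proposition says that, up to the error $G_k$, the scalar sequence $(y_n(\omega))$ follows $(s_n(\omega))$ except when it is near zero. This is the familiar behavior of a reflected walk.

**Proposition 3.1.** *Let $k\le m\le n$, and define pointwise*

$$o^\pm=\max_{m\le l\le l'\le n}\pm(s_{l'}-s_l),\qquad o=\max(o^+,o^-).$$

(i) *Wherever $|y_l|>G_k$ for all $m\le l<n$, we have $|y_n-y_m-(s_n-s_m)|\le G_k$.*

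(ii) *$|y_n-y_m|\le2o+5G_k$.*

(iii) *$y_n\le y_m^++o^++3G_k$ and $y_m\ge-y_n^--o^+-2G_k$. The same inequalities hold with $-y_m$, $-y_n$, $o^-$ in place of $y_m$, $y_n$, $o^+$.*

*Proof.* We argue at a fixed $\omega$ and write $G=G_k(\omega)$.

(i) Let $H\le G$ be the first term in the definition of $G_k$. If $G>0$, then $\sum_{m\le l<n}|\kappa_l|\le H^2/G\le H$. If $G=0$, these $\kappa_l$ vanish. In both cases $\sum_{m\le l<n}|\kappa_l+e_l|\le G$, and (2.3) gives the claim.

(ii) If $|y_l|>G$ for every $l\in[m,n]$, use (i). Otherwise let $p$ and $p'$ be the first and last indices in $[m,n]$ at which $|y_l|\le G$. By (i) on $[m,p]$, we have $|y_m|\le o+2G$. If $p'<n$, then $|y_{p'+1}|\le G+|\Delta_{p'}|\le2G$, and (i) on $[p'+1,n]$ gives $|y_n|\le o+3G$. This last bound is trivial if $p'=n$.

(iii) If $y_l>G$ throughout $[m,n]$, the first inequality follows from (i). Otherwise let $p'$ be the last index with $y_{p'}\le G$. Either $p'=n$, or $y_{p'+1}\le2G$ and (i) applies on $[p'+1,n]$. In both cases $y_n\le o^++3G$.

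If $y_l<-G$ throughout $[m,n]$, the second inequality follows from (i). Otherwise let $p$ be the first index with $y_p\ge-G$. Then (i) on $[m,p]$ gives $y_m\ge-o^+-2G$. The last statement follows by changing signs. $\square$

Every $s_n$ vanishes on $\Omega_0$, so (ii) shows that

$$(y_n)_{n\ge0}\ \text{ converges strongly in }L^2(\Omega_0,\mu). \tag{3.1}$$

## 4. Weak Convergence

### 4.1. Limit Distributions

In view of (3.1), assume that $N\ge1$. On $\Omega_1$ define

$$\nu=\psi^2\mu,\qquad x_n=y_n/\psi,\qquad\Gamma_k=G_k/\psi,\qquad\varphi=F/\psi .$$

The measure $\nu$ has mass $N$, and $\varphi$ takes its values in the unit sphere $\mathbb S$ of $V$. The sequence $(x_n)$ is bounded in $L^2(\nu)$, and $Qy_n=\int x_n\varphi\,d\nu$. Writing $\|\cdot\|_1$ for the norm of $L^1(\nu)$, we have $\|\Gamma_k\|_1\to0$ and $\|x_{n+1}-x_n\|_1\to0$.

We use standard facts on weak convergence of finite measures [11, Chapter 11]. Consider a sequence of measures on $\mathbb R^p\times\mathbb S$ with bounded second moments and a common marginal on $\mathbb S$. It is tight, so it has weakly convergent subsequences. Along such a subsequence,

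$$\text{the integrals of }\ h\cdot1_Z(\varphi)\ \text{ converge to the integral under the limit} \tag{4.1}$$

whenever $h$ is continuous with at most linear growth and $Z\subset\mathbb S$ is Borel. To see this, truncate $h$, and approximate $1_Z$ by continuous functions in $L^1$ of the common marginal.

Let $\pi_n$ be the image of $\nu$ under $(x_n,\varphi)$. It is a measure on $\mathbb R\times\mathbb S$, whose points we denote by $(t,\varphi)$. Let $\Pi$ be the set of weak cluster points of $(\pi_n)$. This set is nonempty and compact for the bounded Lipschitz metric $D$, and $D(\pi_m,\pi_n)\le\|x_m-x_n\|_1$. For $\pi\in\Pi$ put

$$\mathfrak m(\pi)=\pi\{t\ne0\},\qquad W(\pi)=\operatorname{range}\int_{\{t\ne0\}}\varphi\otimes\varphi\,d\pi,$$

$$\xi(\pi)=\int t\varphi\,d\pi,\qquad J(\pi)=\{j\in J\mid\langle g_j\mid\xi(\pi)\rangle\ne0\}.$$

Then $\varphi\in W(\pi)$ holds $\pi$-a.e. on $\{t\ne0\}$. In particular, $\xi(\pi)\in W(\pi)$.

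**Lemma 4.1.** *There exists $\pi\in\Pi$ with the following property. For every $\epsilon>0$, all $\pi'\in\Pi$ sufficiently close to $\pi$ satisfy*

$$\mathfrak m(\pi')\le\mathfrak m(\pi)+\epsilon,\qquad\dim W(\pi')=\dim W(\pi),\qquad J(\pi')=J(\pi). \tag{4.2}$$

*Proof.* The function $\mathfrak m$ is lower semicontinuous because $\{t\ne0\}$ is open. Since $\xi$ is continuous, $J(\pi')\supset J(\pi)$ for $\pi'$ near $\pi$, so $\operatorname{card}J(\cdot)$ is lower semicontinuous.

The same is true of $\dim W(\cdot)$. Indeed, for large $l$ the operator $\int\min(1,l|t|)\,\varphi\otimes\varphi\,d\pi$ has rank $\dim W(\pi)$. It depends continuously on the measure, and it is dominated by the operator that defines $W(\cdot)$.

A bounded lower semicontinuous function on a compact metric space is continuous at the points of a dense $G_\delta$ set. By Baire's theorem the three functions have a common point of continuity, and this point has the required property. $\square$

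### 4.2. Convergence in Measure

**Proposition 4.1.** *The sequence $(x_n)_{n\ge0}$ converges in $L^1(\nu)$.*

The idea of the proof is as follows. Near the measure $\pi$ of Lemma 4.1, almost no new mass leaves the level $t=0$. The orbit therefore moves essentially by adding a function $\langle\sigma\mid\varphi\rangle$ on a fixed support. The polyhedral constraints make this displacement orthogonal to itself.

*Proof.* Suppose that $(x_n)$ is not Cauchy. Then there is $r_0>0$ such that, for every $k$, some $n>k$ satisfies $\|x_n-x_k\|_1>r_0$.

*Step 1: choice of constants.* Take $\pi$ from Lemma 4.1 and put $W=W(\pi)$. There is $b\in\,]0,1]$ such that, for all sufficiently small $\tau>0$,

$$(\forall v\in W)\qquad\int_{\{|t|>\tau\}}\langle v\mid\varphi\rangle^2d\pi\ge b\|v\|^2. \tag{4.3}$$

Fix $\epsilon>0$ with

$$72\,\epsilon\,(N+b)<b^2. \tag{4.4}$$

Next fix $\tau>0$ satisfying (4.3), $\pi\{0<|t|\le\tau\}\le\epsilon$, and $\pi\{|t|=\tau\}=0$. Finally, fix $r\in\,]0,r_0[$ so small that:

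- (4.2) holds whenever $\pi'\in\Pi$ and $D(\pi,\pi')\le r$;
- $6r/b\le\tau/2$;
- $3r<|\langle g_j\mid\xi(\pi)\rangle|$ for every $j\in J(\pi)$.

Let $k$ run through a subsequence along which $\pi_k\to\pi$. Let $n(k)$ be the first $n>k$ with $\|x_n-x_k\|_1\ge r$. Since the steps tend to zero, $\|x_{n(k)}-x_k\|_1\to r$. For large $k$ we thus have $\|x_n-x_k\|_1\le2r$ on $k\le n\le n(k)$.

*Step 2: control of the component in $W$.* Let $\sigma_{k,n}$ be the orthogonal projection of $s_n-s_k$ onto $W$, and put

$$E_k=\{|x_k|>\tau,\ \varphi\in W,\ \Gamma_k\le\tau/4\}.$$

Apply (4.1) with $h=\min(1,|t|/\tau)$ and $Z=\mathbb S\setminus W$. Together with $\|\Gamma_k\|_1\to0$, this gives

$$\nu(\{|x_k|>\tau\}\setminus E_k)\to0. \tag{4.5}$$

Since $\pi\{|t|=\tau\}=0$, the operators $\int_{E_k}\varphi\otimes\varphi\,d\nu$ converge to $\int_{\{|t|>\tau\}}\varphi\otimes\varphi\,d\pi$. Using (4.3) and $|\langle v\mid\varphi\rangle|\le\|v\|$, we obtain for large $k$

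$$(\forall v\in W)\qquad\int_{E_k}|\langle v\mid\varphi\rangle|\,d\nu\ge\frac b2\|v\|. \tag{4.6}$$

We claim that, for large $k$ and $k\le n\le n(k)$,

$$|x_n-x_k-\langle\sigma_{k,n}\mid\varphi\rangle|\le\Gamma_k\ \text{ on }E_k,\qquad\|\sigma_{k,n}\|\le6r/b. \tag{4.7}$$

This is clear for $n=k$. Suppose that it holds for all indices $l\in[k,n[$. On $E_k$ these indices satisfy

$$|x_l|>\tau-\tau/2-\tau/4\ge\Gamma_k .$$

Proposition 3.1(i) therefore gives the first part of (4.7) for $n$. By (4.6), it follows that

$$(b/2)\|\sigma_{k,n}\|\le\|x_n-x_k\|_1+\|\Gamma_k\|_1\le3r,$$

which is the second part. The claim is proved. Proposition 3.1(ii) now yields

$$|x_{n(k)}-x_k|\le24r/b+5\Gamma_k\quad\text{on }\{\varphi\in W\}. \tag{4.8}$$

*Step 3: passage to the limit.* After a further extraction, $\sigma_{k,n(k)}\to\sigma\in W$, and the images of $\nu$ under $(x_k,x_{n(k)},\varphi)$ converge weakly to a measure $\gamma$. We denote its variables by $(t,t',\varphi)$. Its $(t,\varphi)$-marginal is $\pi$. Its $(t',\varphi)$-marginal is some $\pi'\in\Pi$ with $D(\pi,\pi')\le r$, so (4.2) holds. From (4.1), (4.5), (4.7), and (4.8) we get

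$$t'=t+\langle\sigma\mid\varphi\rangle\quad\gamma\text{-a.e. on }\{|t|>\tau\}, \tag{4.9}$$

$$|t'-t|\le24r/b\quad\gamma\text{-a.e. on }\{\varphi\in W\}, \tag{4.10}$$

$$\int|t'-t|\,d\gamma=r. \tag{4.11}$$

Since $\|\sigma\|\le\tau/2$, (4.9) shows that $t'\ne0$ a.e. on $\{|t|>\tau\}$. By (4.3), this implies $W(\pi')\supset W$, and (4.2) gives $W(\pi')=W$. Thus $t=t'=0$ a.e. on $\{\varphi\notin W\}$, so the bound in (4.10) holds $\gamma$-a.e.

Moreover, $\zeta=\xi(\pi')-\xi(\pi)$ belongs to $W$. By (4.2), $\zeta$ is orthogonal to $g_j$ for every $j\notin J(\pi)$.

Now let $j\in J(\pi)$. We have $Qy_k\to\xi(\pi)$, and $\|Qy_n-Qy_k\|\le2r$ for $k\le n\le n(k)$. For large $k$, these indices $n$ therefore satisfy $|\langle g_j\mid y_n\rangle|\ge r$. By (2.4), $\sum_{k\le n<n(k)}|\theta_{j,n}|\to0$. Consequently,

$$\int(t'-t)\langle\sigma\mid\varphi\rangle\,d\gamma=\langle\sigma\mid\zeta\rangle=\lim_k\langle s_{n(k)}-s_k\mid\zeta\rangle=0. \tag{4.12}$$

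*Step 4: the contradiction.* Let $B=\{|t|\le\tau,\ t'\ne t\}$. At a point of $B$, either $t\ne0$ or $t'\ne0$. Since $t'\neq0$ a.e. on $\{|t|>\tau\}$, we have

$$\gamma(B)\le\pi\{0<|t|\le\tau\}+\mathfrak m(\pi')-\pi\{|t|>\tau\}\le3\epsilon .$$

Hence $\int_B|t'-t|\,d\gamma\le\vartheta$, where $\vartheta=72\epsilon r/b$. By (4.3), (4.9), and (4.12),

$$b\|\sigma\|^2\le\int_{\{|t|>\tau\}}\langle\sigma\mid\varphi\rangle^2d\gamma=-\int_B(t'-t)\langle\sigma\mid\varphi\rangle\,d\gamma\le\vartheta\|\sigma\| .$$

So $\|\sigma\|\le\vartheta/b$. Now (4.9) and (4.11) give

$$r\le N\|\sigma\|+\vartheta\le72\epsilon r(N+b)/b^2,$$

which contradicts (4.4). $\square$

### 4.3. Chaotic Control

**Theorem 4.1.** *Let $(S_i)_{i\in I}$ be a mixed family. Whatever the control, every orbit of EMOPP converges weakly to some $a\in\Xi$. On every set of finite measure, it also converges to $a$ in measure and in $L^q$ for $1\le q<2$. Under chaotic control, $a\in S$.*

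*Proof.* By (3.1) and Proposition 4.1, there is a function $a$ such that every subsequence of $(a_n)$ has a further subsequence converging to $a$ almost everywhere. Since the orbit is bounded in $L^2(\mu)$, it follows that $a\in\Xi$ and that $a_n\to a$ weakly.

On a set of finite measure, the same subsequence property gives convergence in measure. Vitali's theorem then gives convergence in $L^q$ for $q<2$. Feasibility was noted after Proposition 2.1. $\square$

**Remark 4.1.** To our knowledge, Theorem 4.1 is new already for ordinary projections, in arbitrary order, onto the positive cone of $\ell^2$ and three hyperplanes. The results of [1], [6], and [12] need linearity, at most three sets, a symmetry-type property, or a large intersection. None of these is assumed here.

**Remark 4.2.** The finiteness of $I^{\rm p}$ cannot be dropped, since the rays in [10, Example 4.1] are polyhedra. The exponent $q=2$ cannot be reached in general, by Example 5.1 below.

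## 5. Strong Convergence

### 5.1. Mixed Families

**Lemma 5.1.** *Let the control be chaotic. Suppose that the orbit has a subsequence $(a_{n_k})$ with the following property: for every $\epsilon>0$ there is $0\le H\in\Xi$ such that*

$$\limsup_k\|(|a_{n_k}-c|-H)^+\|_{L^2(\Omega_1,\mu)}\le\epsilon .$$

*Then the orbit converges strongly to a point in $S$.*

*Proof.* Let $a\in S$ be the limit in Theorem 4.1. We may assume that $a_{n_k}\to a$ a.e. We have

$$|a_{n_k}-a|\le\min(|a_{n_k}-a|,\,H+|a-c|)+(|a_{n_k}-c|-H)^+ .$$

By dominated convergence and (3.1), $\limsup_k\|a_{n_k}-a\|\le\epsilon$ for every $\epsilon>0$. Since $(\|a_n-a\|)$ is nonincreasing, it tends to zero. $\square$

**Definition 5.1.** Write the order interval $K=\bigcap_{i\in I^{\rm o}}S_i$ as $\{x\mid\ell\le x\le h\}$, with $K=\Xi$ if $I^{\rm o}=\emptyset$. Put

$$\Omega_==\{\ell=h\}\cap\Omega_1,\qquad T_c=Q\big(\mathbb R_+(K-c)\big)\subset V\quad(c\in S).$$

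A set $A\subset\Xi$ is *dominated on* $E\subset\Omega$ if there is $H\in\Xi$ such that $|x|\le H$ on $E$ for every $x\in A$.

Let $g\in V$ satisfy $\langle g\mid t\rangle\le0$ for all $t\in T_c$. Testing with the points $c+\min(g^+,h-c)$ and $c-\min(g^-,c-\ell)$ of $K$ gives

$$g\le0\ \text{ on }\{c<h\},\qquad g\ge0\ \text{ on }\{c>\ell\}. \tag{5.1}$$

We now come to the main theorem on strong convergence.

**Theorem 5.1.** *Let $(S_i)_{i\in I}$ be a mixed family and let the control be chaotic. Each of the following conditions implies that every orbit of EMOPP converges strongly to a point in $S$.*

(i) *Any two of the normals $(g_j)_{j\in J}$ are collinear or have disjoint supports. This holds in particular if $\dim V\le1$.*

(ii) *The cone $T_c$ is polyhedral for some $c\in S$, and some $S_i$ is dominated on $\Omega_=$. The second requirement is void if $\mu(\Omega_=)=0$.*

(iii) *Some $S_i$ is dominated on $\Omega_1$, or is boundedly compact.*

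*Proof.* (i) The set $\Omega_1$ is the disjoint union of finitely many sets $E=\{f\ne0\}$, where $f$ is one of the normals. It suffices to verify the hypothesis of Lemma 5.1 on each $E$, for the whole orbit. On $E$ we have $v_n=\theta_nf$, and $\sum_n|\theta_n|\,|\langle f\mid y_n\rangle|<+\infty$ by (2.4).

Work in $L^2(E,\mu)$. For $\rho>0$ put

$$Z_\rho=\{z\mid(\exists t\in[-\rho,\rho])\ |z-tf|\le\rho|f|\},\qquad\Phi_\rho=\tfrac12d(\cdot,Z_\rho)^2 .$$

The set $Z_\rho$ is the sum of a segment and an order interval, so it is closed and convex. Given $y$, let $z$ be its projection onto $Z_\rho$, let $t$ be a corresponding parameter, and put $p=y-z$. We claim that

$$|p|\le|y|,\qquad|\langle p\mid f\rangle|\le|\langle y\mid f\rangle| . \tag{5.2}$$

Indeed, $z$ is also the projection of $y$ onto the order interval $\{z'\mid|z'-tf|\le\rho|f|\}$, which contains $0$. Thus $z$ lies pointwise between $0$ and $y$, and the first inequality follows.

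Next, $z+(t'-t)f\in Z_\rho$ whenever $|t'|\le\rho$, so $(t'-t)\langle p\mid f\rangle\le0$. If $|t|<\rho$, this gives $\langle p\mid f\rangle=0$. If $t=\rho$, it gives $\langle p\mid f\rangle\ge0$. In that case $z$ lies pointwise between $0$ and $2\rho f$, so $\langle z\mid f\rangle\ge0$ and $0\le\langle p\mid f\rangle\le\langle y\mid f\rangle$. The case $t=-\rho$ is symmetric. This proves (5.2).

Since $\Phi_\rho(y+\Delta)\le\frac12\|p+\Delta\|^2$, we deduce from (2.3) and (5.2) that

$$\Phi_\rho(y_{n+1})-\Phi_\rho(y_n)\le\int|\kappa_ny_n|\,d\mu+|\theta_n|\,|\langle f\mid y_n\rangle|+\|y_0\|\,\|e_n\|+\tfrac12\|\Delta_n\|^2 .$$

The right-hand side is summable and does not depend on $\rho$. Given $\epsilon>0$, choose $k$ so that its sum over $n\ge k$ is at most $\epsilon^2/4$. Since $f\ne0$ on $E$, we can then choose $\rho$ so that $\Phi_\rho(y_k)\le\epsilon^2/4$. It follows that $d(y_n,Z_\rho)\le\epsilon$ for all $n\ge k$. Every $z\in Z_\rho$ satisfies $|z|\le2\rho|f|$, so Lemma 5.1 applies.

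(ii) Use the point $c$ of the hypothesis in Proposition 2.3. Let $z\in K$. By (2.1), $\langle\kappa_l\mid z-a_l\rangle\ge0$, and hence $\langle\kappa_l\mid z-c\rangle\ge-\int|\kappa_ly_l|\,d\mu$. For $m\le n$, (2.3) then gives

$$\langle s_n-s_m\mid Q(z-c)\rangle\le\Big(2\|y_0\|+\sum_l\|e_l\|\Big)\|z-c\|+\sum_l\int|\kappa_ly_l|\,d\mu .$$

Apply this to the finitely many generators of $T_c$. By Carathéodory's theorem, each $t\in T_c$ is a nonnegative combination of linearly independent generators. Hence there is $\rho>0$ such that

$$(\forall m\le n)(\forall t\in T_c)\qquad\langle s_n-s_m\mid t\rangle\le\rho\|t\| . \tag{5.3}$$

Apply (5.1) to the finitely many generators of the polar cone of $T_c$ in $V$. This shows that $F\in T_c$ on $\{c<h\}$ and $-F\in T_c$ on $\{c>\ell\}$.

On $\{c<h\}$, (5.3) therefore gives $s_n-s_m\le\rho\psi$ for all $m\le n$. By Proposition 3.1(iii), on this set and for $m\le n$,

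$$-y_n^--\rho\psi-2G_0\le y_m\le y_0^++\rho\psi+3G_0 .$$

Let $n\to\infty$ along a subsequence for which $a_n$ converges a.e. to the limit $a$ of Theorem 4.1. We obtain

$$(\forall m)\qquad|y_m|\le|y_0|+|a-c|+\rho\psi+3G_0 .$$

The symmetric argument gives the same bound on $\{c>\ell\}$.

The remaining part of $\Omega_1$ is $\Omega_=$. If $S_i$ is dominated there, (2.2) and the chaotic control provide a subsequence with $d(a_{n_k},S_i)\to0$. This subsequence satisfies the hypothesis of Lemma 5.1.

(iii) Take a subsequence with $d(a_{n_k},S_i)\to0$. If $S_i$ is dominated on $\Omega_1$, Lemma 5.1 applies. If $S_i$ is boundedly compact, the subsequence has a strong cluster point. This point must be the weak limit $a\in S$, and the monotonicity of $(\|a_n-a\|)$ concludes the proof. $\square$

**Corollary 5.1.** *For a mixed family under chaotic control, every orbit of EMOPP converges strongly to a point in $S$ in each of the following cases.*

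(i) *$I^{\rm o}=\emptyset$.*

(ii) *Some $c\in S$ satisfies $\ell<c<h$ a.e. on $\Omega_1$.*

(iii) *The normals $g_j$ are simple functions, and either $\ell<h$ a.e. or $I^{\rm o}$ is a singleton.*

*Proof.* We check Theorem 5.1(ii). In (i), $T_c=V$ and $\Omega_==\emptyset$.

In (ii), $\Omega_=$ is null, and (5.1) shows that the polar cone of $T_c$ in $V$ is $\{0\}$. Hence $T_c=V$.

In (iii), the $g_j$ are linear combinations of the indicators of disjoint sets $E_1,\dots,E_p$ of finite measure. The convex cone $\mathbb R_+(K-c)$ is stable under multiplication by indicators. Its image under $x\mapsto(\int_{E_l}x\,d\mu)_{1\le l\le p}$ is therefore a product of convex cones of $\mathbb R$, which is polyhedral. The cone $T_c$ is a linear image of this product. Finally, if $I^{\rm o}$ is a singleton, then $K$ belongs to the family and is dominated on $\Omega_=$ by $|c|$. $\square$

**Remark 5.1.** Corollary 5.1(i) contains cases (i)–(iii) and (vi)–(viii) of [10, Theorem 5.3], in any Hilbert space and without exact projections. Corollary 5.1(iii) covers a positivity constraint together with finitely many prescribed integrals over overlapping sets. As seen in Section 1, such families need not be boundedly regular, so [3] does not apply to them.

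**Remark 5.2.** The closest published results for the positive cone concern two sets. Alternating projections between this cone and an affine subspace converge strongly in codimension one [4], and when the normals of the subspace have disjoint supports [2]. Relaxed and reflected variants are studied in [7]. Theorem 5.1(i) allows any order of projection, extrapolation, and countably many order intervals. The use of an auxiliary function whose gradient is tangent to the constraints goes back to Kirchheim, Kopecká, and Müller [17], who treated finitely many subspaces with a different function.

### 5.2. Families with a Boundedly Compact Set

The next result contains the two remaining cases, (iv) and (v), of [10, Theorem 5.3]. Its proof is a perturbed form of that of [10, Proposition 5.1(ii)]. The family is no longer assumed to be mixed.

**Theorem 5.2.** *Suppose that $S$ contains a strongly regular point of $(S_i)_{i\in I^{\rm r}}$, that $I\setminus I^{\rm r}$ is finite, and that some $S_i$ is boundedly compact. Then, under chaotic control, every orbit of EMOPP converges strongly to a point in $S$.*

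*Proof.* By Proposition 2.2, we may assume that $\sigma_n=\sum_{i\in I_n\cap I^{\rm r}}\|u_{i,n}\|$ is summable. By (2.2) and bounded compactness, the orbit has a strong cluster point $a$. Choose $\rho>0$ such that $d(a,S_i)\ge2\rho$ whenever $i\notin I^{\rm r}$ and $a\notin S_i$.

Let $n$ be so large that $\max_{i\in I_n}d(a_n,S_i)<\rho$, and suppose that $\|a_n-a\|\le\rho$. Then $a\in S_i$ for every $i\in I_n\setminus I^{\rm r}$. Definition 1.1(d) gives $\|\Delta_n\|^2\le2\lambda_n\sum_iw_{i,n}\|q_{i,n}\|^2$. Expanding the square and using (2.1) for $i\in I_n\setminus I^{\rm r}$, we get

$$\|a_{n+1}-a\|^2\le\|a_n-a\|^2+2\sum_{i\in I_n\cap I^{\rm r}}\|u_{i,n}\|\,(\|a_n-a\|+\|q_{i,n}\|)\le\|a_n-a\|^2+4\rho\sigma_n .$$

There are arbitrarily large $p$ for which $\|a_p-a\|^2+4\rho\sum_{n\ge p}\sigma_n$ is arbitrarily small. By induction, this quantity bounds $\|a_n-a\|^2$ for all $n\ge p$. Thus $a_n\to a$ strongly, and $a\in S$ because the control is chaotic. $\square$

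### 5.3. Countably Many Half-Spaces and Hyperplanes

**Corollary 5.2.** *Let $(S_i)_{i\in I}$ be a countable family of closed half-spaces and hyperplanes in a real Hilbert space, with $S\ne\emptyset$. Suppose that, apart from $m<+\infty$ exceptional sets, their normals are pairwise orthogonal or collinear. Under chaotic control, and with arbitrary approximate projections, every orbit of EMOPP converges weakly to a point in $S$. If $m\le1$, it converges strongly.*

*Proof.* Complete the nonexceptional normal directions to an orthonormal basis, and identify $\Xi$ with the corresponding space $\ell^2$. A closed convex set containing a hyperplane is invariant under the direction of that hyperplane. Hence each nonexceptional $S_i$, and each of its closed convex supersets, is an order interval. The family is mixed with $\dim V\le m$, and Theorems 4.1 and 5.1(i) apply. $\square$

The bound $m\le1$ is sharp. The following example uses slowly turning lines, a device found in [9] and [18]. Here each line is obtained from two fixed hyperplanes by annihilating all but three coordinates.

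**Example 5.1.** *There are $g_1,g_2\in\ell^2$ and a chaotic sequence of ordinary projections onto $g_1^\perp$, $g_2^\perp$, and the coordinate hyperplanes, with an orbit that does not converge strongly.*

Label the canonical basis as $b_j$ and $b_{j,l}$, where $j\ge1$ and $0\le l<2^j$. Put $\alpha_{j,l}=2^{-j-1}\pi l$. Assign vectors of $\mathbb R^2$ to the basis vectors by

$$F(b_j)=\begin{cases}(4^{-j},0)&j\text{ even},\\(0,4^{-j})&j\text{ odd},\end{cases}\qquad F(b_{j,l})=-2^j\big(\cos\alpha_{j,l}\,F(b_j)+\sin\alpha_{j,l}\,F(b_{j+1})\big).$$

Since $\|F(b_{j,l})\|\le2^{-j}$, the two components of $F$ define vectors $g_1,g_2\in\ell^2$. The vectors of $\operatorname{span}\{b_j,b_{j+1},b_{j,l}\}$ that are orthogonal to $g_1$ and $g_2$ form the line spanned by

$$z_{j,l}=\cos\alpha_{j,l}\,b_j+\sin\alpha_{j,l}\,b_{j+1}+2^{-j}b_{j,l}.$$

List these lines lexicographically as $Y_0,Y_1,\dots$. The cosine of the angle between $z_{j,l}$ and its successor is at least $\cos(2^{-j-1}\pi)/(1+4^{-j})$. Take a unit vector $x_0\in Y_0$ and put $x_k=P_{Y_k}x_{k-1}$. Then

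$$\|x_k\|\ge\beta:=\prod_{j\ge1}\left(\frac{\cos(2^{-j-1}\pi)}{1+4^{-j}}\right)^{2^j}>0 .$$

Fix $k\ge1$. Let $R$ be a finite set of coordinates that avoids the three used to define $Y_k$, and let

$$X_R=\{x\mid x|_R=0\}\cap g_1^\perp\cap g_2^\perp .$$

As $R$ increases to the set of all other coordinates, $X_R$ decreases to $Y_k$. Hence $P_{X_R}x_{k-1}\to x_k$.

By Halperin's theorem [15], the powers of a product of orthogonal projections onto finitely many closed subspaces converge strongly to the projection onto their intersection. We can therefore find a finite product $U_k$ of projections onto our hyperplanes such that

$$\|U_kx_{k-1}-x_k\|\le2^{-k-1}\beta .$$

We can also arrange that $U_k$ involves $g_1^\perp$, $g_2^\perp$, and each of the first $k$ coordinate hyperplanes other than the three excluded ones. Each coordinate is excluded for only finitely many $k$, so applying $U_1,U_2,\dots$ in turn is a chaotic control.

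By nonexpansiveness, $\|U_k\cdots U_1x_0-x_k\|\le\beta/2$ for every $k$. The norms along the orbit are nonincreasing, so they never fall below $\beta/2$. Since $S=\{0\}$, the orbit converges weakly to $0$ by Corollary 5.2, but not strongly. $\square$

**Remark 5.3.** In Example 5.1, $\dim V=2$, $K=\{0\}$, and $T_0=\{0\}$. Thus Theorem 5.1(i) does not extend to two arbitrary normals. The domination requirement in Theorem 5.1(ii) cannot be deleted, and in Theorem 5.1(iii) it is not enough that the intersection $K$ be dominated.

The example also transfers to $L^2(0,1)$. Replace the basis by the normalized indicators of a partition into intervals, and replace each coordinate hyperplane by the order interval of functions vanishing on the corresponding interval. The orbit is unchanged, so Theorem 4.1 fails for $q=2$.

**Remark 5.4.** The conditions of Theorem 5.1 are sufficient, and we do not characterize the mixed families for which all chaotic orbits converge strongly. We also leave open whether Theorem 4.1 persists when the order intervals are approximated by arbitrary closed convex supersets.

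## References

1. Amemiya I, Ando T (1965) Convergence of random products of contractions in Hilbert space. Acta Sci Math (Szeged) 26:239–244
2. Battistoni F, Miglierina E (2024) A note on the moment problem for codimension greater than 1. arXiv:2412.10162
3. Bauschke HH (1995) A norm convergence result on random products of relaxed projections in Hilbert space. Trans Amer Math Soc 347:1365–1373
4. Bauschke HH, Borwein JM (1993) On the convergence of von Neumann's alternating projection algorithm for two sets. Set-Valued Anal 1:185–212
5. Bauschke HH, Tung TT (2026) The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002
6. Borodin PA, Kopecká E (2024) Convergence of remote projections onto convex sets. arXiv:2312.17574
7. Borwein JM, Sims B, Tam MK (2015) Norm convergence of realistic projection and reflection methods. Optimization 64:161–178
8. Brøndsted A, Rockafellar RT (1965) On the subdifferentiability of convex functions. Proc Amer Math Soc 16:605–611
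9. Bruck RE (1982) Random products of contractions in metric and Banach spaces. J Math Anal Appl 88:319–332
10. Combettes PL (1997) Hilbertian convex feasibility problem: convergence of projection methods. Appl Math Optim 35:311–330
11. Dudley RM (2002) Real Analysis and Probability. Cambridge University Press, Cambridge
12. Dye JM, Reich S (1992) Unrestricted iterations of nonexpansive mappings in Hilbert space. Nonlinear Anal 18:199–207
13. Eskandari R, Moslehian MS (2026) Convergence of random products of projections under infinite-periodic selections. arXiv:2609.13957
14. Güntürk CS, Thao NT (2023) Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. Pure Appl Funct Anal 8:519–532
15. Halperin I (1962) The product of projection operators. Acta Sci Math (Szeged) 23:96–99
16. Hundal HS (2004) An alternating projection that does not converge in norm. Nonlinear Anal 57:35–61
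17. Kirchheim B, Kopecká E, Müller S (2009) Do projections stay close together? J Math Anal Appl 350:859–871
18. Kopecká E, Paszkiewicz A (2017) Strange products of projections. Israel J Math 219:271–286
19. Ottavy N (1988) Strong convergence of projection-like methods in Hilbert spaces. J Optim Theory Appl 56:433–461
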